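\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp recovery guarantees for exemplar-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nellore and Ward showed that the linear programming relaxation of $k$-medoids clustering with squared distances can recover points drawn from unit balls whose centers are $3.75$ apart, provided the distributions are spherically symmetric and obey a tail condition. For this class of distributions we lower the separation to $2+O(\sqrt{\log(kn)/n})$, where $n$ is the number of points per ball. The bound is uniform in the dimension $d\ge2$ and in $k$, and both the constant $2$ and the order of the second term are optimal. We also remove the tail condition. For all spherically symmetric distributions with mass near the centers, any separation above $2+2/d$ suffices for large $n$, and the smallest separation that works in every dimension lies between $2.7419$ and $2.742$. The proofs use the convex order to carry a dual certificate from one distribution to another.
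\end{abstract}

\section{Introduction}

Suppose a set of points in Euclidean space is to be summarized by $k$ of its own members, called \emph{medoids} or exemplars. The $k$-medoids problem asks for the choice that minimizes the total squared distance from the points to their nearest medoids. It is NP-hard, but its linear programming (LP) relaxation often has an integral optimum. Nellore and Ward \cite{NW} proved that this happens for points drawn from unit balls whose centers are at least $3.75$ apart. Their simulations succeeded at much smaller separations. \textbf{We show that for their class of distributions the LP succeeds as soon as the balls are disjoint, in every dimension and for any number of balls, and we find the rate at which the gap between the balls may shrink with the sample size.} We also determine, to within $10^{-4}$, the separation needed when their tail condition is dropped.

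\subsection{Setup and principal results}

Let $x_1,\dots,x_N\in\mathbb{R}^d$ and $[N]=\{1,\dots,N\}$. Except in the appendix, the dissimilarities are $w_{ij}=\|x_i-x_j\|^2$. The program \textsc{LinKMed} is
\begin{align*}
\min_{z\in\mathbb{R}^{N\times N}}\ &\sum_{i,j}w_{ij}z_{ij}\\
\text{s.t. }\ &\sum_j z_{ij}=1\quad(i\in[N]),\qquad \sum_j z_{jj}\le k,\qquad 0\le z_{ij}\le z_{jj}\quad(i,j\in[N]).
\end{align*}
Requiring $z_{ij}\in\{0,1\}$ gives the $k$-medoids program \textsc{KMed}, in which $z_{ij}=1$ means that $j$ is the medoid of $i$.

Throughout, $d\ge2$, $k\ge2$, $n\ge3$ and $N=kn$. Fix centers $c_1,\dots,c_k\in\mathbb{R}^d$ with pairwise distances at least $R$, and distributions $\mu_1,\dots,\mu_k$ on the unit ball $B=B(0,1)$. The distributions need not be equal. Split $[N]$ into sets $S_1,\dots,S_k$ of size $n$. For $i\in S_a$ put $x_i=c_a+X_i$, where the $X_i\sim\mu_a$ are independent. We say that \emph{ball recovery} occurs if \textsc{LinKMed} has a unique optimal solution, this solution is integral, and its clusters are $S_1,\dots,S_k$. It is then also the unique optimal solution of \textsc{KMed}.

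\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let each $\mu_a$ be spherically symmetric, have no atom at the origin, and satisfy
\begin{equation}\label{eq:tail}
\mu_a\{\|x\|\ge v\}\le 1-v^2,\qquad 0\le v\le1 .
\end{equation}
If $R\ge 2+C\sqrt{(\log N)/n}$, then ball recovery occurs with probability at least $1-1/N$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:tail} is the hypothesis of \cite[Theorem 1]{NW}. That theorem gives probability $1-4k/n$ at $R\ge3.75$, for certain $n$ and $k$, and its proof needs $d=O(n/\log n)$. Theorem \ref{thm:main} places no restriction on $k$ or $d$. Atoms at the origin have to be excluded in any statement of uniqueness, since they produce tied medoids. Our $C$ is large, and we have not tried to optimize it.
\end{remark}

\begin{remark}
Both terms in Theorem \ref{thm:main} are needed. Two optimal clusters are always weakly separated by a hyperplane, so recovery fails for large $n$ if two balls overlap and the distributions have full support. Proposition \ref{prop:window} shows that the theorem becomes false if $C$ is replaced by $1/27$.
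\end{remark}

The second result describes what happens when \eqref{eq:tail} is weakened or removed.

\begin{theorem}\label{thm:general}
Fix the centers and the distributions. Let each $\mu_a$ be spherically symmetric, and let the origin lie in its support without being an atom. As $n\to\infty$, the probability of ball recovery tends to $1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $R>2$, and $\mu_a\{\|x\|\ge v\}\le1-v^d$ for all $a$ and $0\le v\le1$;
\item[(b)] $R>2+2/d$;
\item[(c)] $R\ge2.742$.
\end{enumerate}
On the other hand, there is such an instance with $d=2$, $R=2.7419$ and $\mu_1=\dots=\mu_k$ for which the probability tends to $0$.
\end{theorem}

Case (a) covers the uniform distribution in every dimension, which \eqref{eq:tail} excludes for $d>2$.

\subsection{Relevant works}

Three bodies of work bear on these results.
\begin{itemize}
\item \textbf{Recovery by the $k$-medoids LP.} The model, and the dual conditions we start from, are those of \cite{NW}. Later work concentrated on unsquared distances, that is, on the $k$-median LP. Awasthi et al.\ \cite{ABC} stated that $R>2$ suffices for any common continuous spherically symmetric distribution with mass near the center. Del Pia and Ma \cite{DM} gave a planar counterexample to that statement. For a common distribution, fixed $k$ and $n\to\infty$, they proved recovery when $R>3.29$, when $R>2+O(\sqrt{k\log d/d})$, and when $R>2$ and the density decreases with the distance from the center \cite[Theorems 6--8]{DM}.

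These three results are the closest precedents for cases (c), (b) and (a) of Theorem \ref{thm:general}, although they concern a different objective. Every radially decreasing density satisfies the tail bound in (a), and the appendix proves (a) for unsquared distances as well when the distributions have densities. This extends \cite[Theorem 8]{DM} to densities that are not monotone and that differ from ball to ball. We borrow two ideas from \cite{ABC,DM}: reading a dual variable as the radius within which a point ``sees'' candidate medoids, and treating candidates near a center separately from the others.

\item \textbf{Recovery by relaxations of $k$-means.} In the same model, a semidefinite relaxation of $k$-means succeeds at separation $2+k^2/d$ \cite{IMPV} and at $2+O(\sqrt{k/d})$ \cite{LLLSW}. An LP relaxation of $k$-means succeeds for two balls at separation above $1+\sqrt3$ \cite{DK}. These programs do not select exemplars.

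\item \textbf{Convex order and packings.} We use Strassen's characterization of the convex order \cite{Str}, and Blichfeldt's observation that moderately enlarged balls of a packing overlap with bounded multiplicity \cite{Bli}. We know of no earlier use of the convex order to build certificates for this LP.
\end{itemize}

\subsection{Organization}

Section 2 reduces ball recovery to a deterministic inequality for one reference distribution. Section 3 verifies the inequality for the uniform distribution on the ball and proves Theorem \ref{thm:main}. Section 4 verifies it for the circle and proves the positive part of Theorem \ref{thm:general}. Section 5 contains the two lower bounds, and Section 6 lists open questions. The appendix treats unsquared distances.

\section{Recovery guarantees via dual certificates and convex order}

In each $S_a$ choose a medoid, that is, an index $j\in S_a$ minimizing $\sum_{i\in S_a}w_{ij}$. Let $\mathcal M$ be the set of these $k$ indices, and let $M(i)$ be the medoid of the set containing $i$. Given $\lambda\in\mathbb{R}^N$, put
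\[
T_{ij}=\lambda_i+w_{i,M(i)}-w_{ij}.
\]
The next statement is the sufficiency half of \cite[Proposition 4]{NW}; see also \cite[Theorem 1]{DM}. It holds for any dissimilarities.

\begin{proposition}\label{prop:cert}
Ball recovery occurs if there are $\lambda_i\ge0$ and $u$ such that $\sum_{i\in S_a}\lambda_i=u$ for every $a$, $T_{ij}<0$ whenever $j\in\mathcal M\setminus\{M(i)\}$, and
\begin{equation}\label{eq:cert}
\sum_{i\in S_a}(-T_{ij})_++\sum_{i\notin S_a}(T_{ij})_+<\sum_{i\in S_a}(w_{ij}-w_{i,M(i)}),\qquad a\in[k],\ j\in S_a\setminus\mathcal M .
\end{equation}
Given the first condition, \eqref{eq:cert} is equivalent to $\sum_i(T_{ij})_+<u$.
\end{proposition}

\begin{proof}
The right side of \eqref{eq:cert} equals $u-\sum_{i\in S_a}T_{ij}$, which gives the equivalence. For $j\in\mathcal M$ we have $\sum_i(T_{ij})_+=u$. So every feasible $z$ satisfies
\[
\sum_{i,j}w_{ij}z_{ij}-\sum_iw_{i,M(i)}=ku-\sum_{i,j}T_{ij}z_{ij}\ge ku-\sum_jz_{jj}\sum_i(T_{ij})_+\ge0 .
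\]
Equality forces $z_{jj}=0$ for $j\notin\mathcal M$, and $z_{ij}=0$ whenever $T_{ij}<0$. Hence it forces $z_{i,M(i)}=1$ for all $i$.
\end{proof}

Let $\bar X_a$ be the average of the $X_i$ over $S_a$, and let $c_a+m_a$ be the position of the medoid of $S_a$. For squared distances,
\begin{equation}\label{eq:mean}
\sum_{i\in S_a}(w_{ij}-w_{i,M(i)})=n\big(\|X_j-\bar X_a\|^2-\|m_a-\bar X_a\|^2\big),\qquad j\in S_a .
\end{equation}
Call a distribution \emph{nondegenerate} if every affine hyperplane has mass zero. A spherically symmetric distribution with no atom at the origin is nondegenerate. If $\mu_a$ is nondegenerate, the medoid of $S_a$ is almost surely unique. Indeed, the points are almost surely distinct, and a tie between $i$ and $j$ means $\ip{X_i-X_j}{X_i+X_j-2\bar X_a}=0$. Given the other points, this confines a third point to a hyperplane.

\begin{remark}\label{rem:five}
If $R\ge5$ and the medoids are unique, ball recovery occurs. With $\lambda_i=4$, we have $T_{ij}\ge0$ within a ball and $T_{ij}\le8-9<0$ across balls, so the left side of \eqref{eq:cert} vanishes.
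\end{remark}

For bounded random vectors, or their distributions, write $X\cx Z$ if $\E\phi(X)\le\E\phi(Z)$ for every convex $\phi:\mathbb{R}^d\to\mathbb{R}$. Strassen's theorem \cite{Str} says that this holds if and only if $X$ and $Z$ can be coupled so that $\E[Z\mid X]=X$. From now on $U$ is uniform on $B$, $\Theta$ is uniform on the unit sphere, and $\ee$ is a fixed unit vector.

\begin{lemma}\label{lem:cx}
If $X$ is spherically symmetric and supported in $B$, then $X\cx\Theta\cx(1+1/d)U$. If also $\Prob(\|X\|\ge v)\le1-v^d$ for $0\le v\le1$, then $X\cx U$.
\end{lemma}

\begin{proof}
For convex $\phi$, the function $\psi(v)=\E\phi(v\Theta)$ is convex and even, so it is nondecreasing for $v\ge0$. Also $\E\phi(X)=\E\psi(\|X\|)$. Since $\E\|U\|=d/(d+1)$, Jensen's inequality gives $\E\psi(\|X\|)\le\psi(1)\le\E\psi((1+1/d)\|U\|)$. The tail bound says that $\|U\|$ stochastically dominates $\|X\|$, which gives the last claim.
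\end{proof}

Let $Z$ be a spherically symmetric random vector in $B$, which will serve as a reference. Define
\[
F_r(t)=\E\big(r^2-\|Z-t\ee\|^2\big)_+ .
\]
We say that the centers have \emph{margin $\tau>0$ with respect to $Z$} if there are radii $r$ and $s$ with
\begin{equation}\label{eq:radii}
1+\tau\le r,\qquad r+\tau\le s\le\min\{2,\,R-1-\tau\},
\end{equation}
such that, for every $a$ and every $y$ with $t=\|y-c_a\|\in[\tau,1]$,
\begin{equation}\label{eq:margin}
F_r(t)+\sum_{b\ne a}F_s(\|y-c_b\|)\le F_r(0)-\frac{\tau t}{16}.
\end{equation}
For $0<\delta<1$ put $L=\log(2N/\delta)$. Call $\rho>0$ \emph{$\delta$-admissible} if
\[
n\rho^2\ge L\qquad\text{and}\qquad n\,\mu_a(B(0,\rho))\ge L\quad\text{for all }a .
\]

\begin{proposition}\label{prop:transfer}
Suppose the centers have margin $\tau$ with respect to $Z$, and each $\mu_a$ is nondegenerate with $\mu_a\cx Z$. If some $\rho\le\tau/200$ is $\delta$-admissible, then ball recovery occurs with probability at least $1-\delta$.
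\end{proposition}

\begin{proof}
For each $a$, couple $X\sim\mu_a$ with $Z$ so that $\E[Z\mid X]=X$. In particular $\E X=0$. Let $h_a(x)=\E[\|Z\|^2\mid X=x]\in[0,1]$, and let $\bar h_a$ be the average of $h_a(X_i)$ over $S_a$.

\emph{Step 1: the medoids.} For each $a$, each of the events
\[
\min_{i\in S_a}\|X_i\|\le\rho,\qquad\|\bar X_a\|\le3\rho,\qquad\big|\bar h_a-\E\|Z\|^2\big|\le\rho
\]
fails with probability at most $e^{-L}$. For the first this follows from admissibility. For the second it follows from $\E\|\bar X_a\|\le n^{-1/2}\le\rho$ and the bounded differences inequality. For the third it is Hoeffding's inequality. Let $\mathcal E$ be the event that all $3k$ of them hold and the medoids are unique. The medoid is the point nearest the mean, so on $\mathcal E$ we have $\|m_a-\bar X_a\|\le4\rho$ and $\|m_a\|\le7\rho$.

\emph{Step 2: the certificate.} For $i\in S_b$ set
\[
\lambda_i=\frac{r^2+s^2}{2}-h_b(X_i)+\bar h_b-\E\|Z\|^2 .
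\]
The sum of the $\lambda_i$ over $S_b$ does not depend on $b$. On $\mathcal E$ we have $\lambda_i\ge r^2-1-\rho>0$. For $j\in[N]$ and $z=x_j-c_b$, put
\[
q_{ij}=h_b(X_i)-2\ip{X_i}{z}+\|z\|^2 .
\]
This is the average of $\|Z-z\|^2$ under the conditional law of $Z$ given $X=X_i$, with $z$ held fixed. Expanding the squares gives
\[
T_{ij}=\frac{r^2+s^2}{2}-q_{ij}+\Big(\bar h_b-\E\|Z\|^2+\|m_b\|^2-2\ip{X_i}{m_b}\Big).
\]
On $\mathcal E$ the bracket has absolute value at most $22\rho\le\tau\le(s^2-r^2)/2$. Hence
\begin{equation}\label{eq:sandwich}
r^2-q_{ij}\le T_{ij}\le s^2-q_{ij}.
\end{equation}
Fix $j\in S_a$ and write $t=\|X_j\|$. On $\mathcal E$, the left side of \eqref{eq:cert} is at most
\[
W_j=\sum_{i\in S_a}(q_{ij}-r^2)_++\sum_{i\notin S_a}(s^2-q_{ij})_+ .
\]
Since $\|Z\|\le1$, we also have
\begin{equation}\label{eq:q}
q_{ij}\le(1+t)^2\quad(i\in S_a),\qquad q_{ij}\ge(R-1-t)^2\ge(s+\tau-t)^2\quad(i\notin S_a).
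\end{equation}

\emph{Step 3: candidates with $t<\tau$.} Here \eqref{eq:q} gives $W_j=0$. So on $\mathcal E$, if $j\notin\mathcal M$, then \eqref{eq:cert} holds by uniqueness of the medoid. Moreover $T_{ij}<0$ for $i\notin S_a$, by \eqref{eq:sandwich} and \eqref{eq:q}. This applies to every $j\in\mathcal M$, because $7\rho<\tau$.

\emph{Step 4: candidates with $t\ge\tau$.} Condition on $X_j$ only. The term $i=j$ of $W_j$ vanishes because $q_{jj}\le1$. The other terms are independent, and by \eqref{eq:radii} and \eqref{eq:q} they lie in $[0,4t]$. By Jensen's inequality, a term with $i\in S_b$, $b\ne a$, has mean at most $F_s(\|x_j-c_b\|)$. Likewise a term with $i\in S_a$ has mean at most
\[
\E\big(\|Z-t\ee\|^2-r^2\big)_+=t^2+F_r(t)-F_r(0).
\]
By \eqref{eq:margin}, the conditional mean of $W_j$ is at most $n(t^2-\tau t/16)$. The second moments of its terms therefore sum to at most $4nt^2$. Bernstein's inequality shows that, except with probability $e^{-L}$,
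\[
W_j\le n\Big(t^2-\frac{\tau t}{16}\Big)+t\sqrt{8nL}+\frac{4tL}{3}\le n(t^2-9\rho t).
\]
On $\mathcal E$, identity \eqref{eq:mean} bounds the right side of \eqref{eq:cert} from below by
\[
n\big((t-3\rho)^2-16\rho^2\big)\ge n(t^2-7\rho t).
\]
A union bound over $j$ shows that Proposition \ref{prop:cert} applies except with probability $(3k+N)e^{-L}\le\delta$.
\end{proof}

\section{A sharp recovery guarantee for separated balls}

We now take $Z=U$. Then $\sum_bF_1(\|y-c_b\|)$ is the normalized integral of $(1-\|z-y\|^2)_+$ over a union of disjoint balls. It cannot exceed the integral over all of $\mathbb{R}^d$, which is $F_1(0)$. The next lemma strengthens this observation to a margin that is linear in the gap and independent of $d$ and $k$.

\begin{lemma}\label{lem:ball}
There is an absolute constant $\kappa>0$ such that, if $R\ge2+\varepsilon$ with $0<\varepsilon\le1$, the centers have margin $\kappa\varepsilon$ with respect to $U$.
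\end{lemma}

\begin{proof}
Let $\kappa\le1/200$, $\tau=\kappa\varepsilon$, $r=1+\tau$ and $s=1+2\tau$. Then \eqref{eq:radii} holds. Translate so that $c_a=0$, let $\|y\|=t$, and put
\[
t_b=\|y-c_b\|,\qquad D(t)=F_r(0)-F_r(t),\qquad \Sigma=\sum_{b\ne a}F_s(t_b).
\]
We must show that $D(t)-\Sigma\ge\tau t/16$ for $\tau\le t\le1$.

\emph{Step 1: a lower bound on $D$.} Let $K=B\cap B(t\ee,r)$. Reflection in the hyperplane $\ip{z}{\ee}=t/2$ maps the part of $K$ with $\ip{z}{\ee}>t/2$ into $K$. Hence $\E[(t/2-\ip{U}{\ee})\mathbf 1_{U\in K}]\ge0$, and
\[
D'(t)=2\,\E\big[(t-\ip{U}{\ee})\mathbf 1_{U\in K}\big]\ge t\,\Prob(U\in K).
\]
If $t^2\le\tau+1/d$, then $K$ contains every $z$ with $\ip{z}{\ee}\ge0$ and $\|z\|^2\le1-1/d$. In that case $\Prob(U\in K)\ge\frac12(1-1/d)^{d/2}\ge\frac14$. Integrating gives $D(t)\ge\frac18\min\{t^2,\tau+1/d\}$, so
\begin{equation}\label{eq:D}
D(t)\ge\tfrac18\max\{\tau t,\ t^2/d\},\qquad\tau\le t\le1 .
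\end{equation}

\emph{Step 2: large $d$.} Let $G(v)=\vol(B\cap B(v\ee,1))/\vol(B)$ for $v\ge0$. This function is nonincreasing, and $G(v)\le(1-v^2/4)_+^{d/2}$. By the Brunn--Minkowski inequality it is log-concave. As $G(0)=1$, it follows that $G(\theta v)\ge G(v)^\theta$ for $0<\theta\le1$.

We use Blichfeldt's argument \cite{Bli}. If $\ell$ of the centers lie within $4/3$ of a point $z$, then, summing over those centers,
\[
2\ell(\ell-1)\le\sum_{b<b'}\|c_b-c_{b'}\|^2\le\ell\sum_b\|c_b-z\|^2\le\tfrac{16}{9}\ell^2 .
\]
So $\ell\le9$. Integrating over $z\in B(y,4/3)$ gives $\sum_bG(3t_b/4)\le9$. Since $3s/4\le4/5$, we obtain $\sum_bG(t_b/s)^{4/5}\le9$.

For $b\ne a$ we have $t_b/s\ge2-t$, because $2s\le2+\varepsilon$. Enlarging $B$ to radius $s$ shows that $F_s(t_b)\le s^{d+2}G(t_b/s)$. For $d\ge20$ it follows that
\[
\Sigma\le9s^{d+2}G(2-t)^{1/5}\le9s^{d+2}(t-t^2/4)^{d/10}\le9\,(1.01)^{d+2}(3/4)^{d/10-2}\,t^2 .
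\]
Now $1.01\cdot(3/4)^{1/10}<0.99$. So there is an absolute $d_0$ such that $\Sigma\le t^2/(16d)$ whenever $d\ge d_0$. By \eqref{eq:D}, we then have $D(t)-\Sigma\ge D(t)/2\ge\tau t/16$.

\emph{Step 3: $d<d_0$.} If $t\le\varepsilon/2$, then $t_b-1\ge s$ for $b\ne a$. Thus $\Sigma=0$, and \eqref{eq:D} finishes the proof. Let $t>\varepsilon/2$, and normalize $dz$ so that $B$ has volume one. The quantity $D(t)=\E\min\{r^2,\|U-y\|^2\}-\E\|U\|^2$ is nondecreasing in $r\ge1$, so
\[
D(t)\ge F_1(0)-F_1(t)=\int_{\|z\|>1}(1-\|z-y\|^2)_+\,dz .
\]
The other balls are disjoint and lie in $\{\|z\|\ge1+\varepsilon\}$, and $s\le1+\varepsilon$. Therefore
\[
\Sigma\le\int_{\|z\|\ge1+\varepsilon}(1-\|z-y\|^2)_+\,dz+(s^2-1)\big((s+t)^d-s^d\big).
\]
The last term is at most $A_d\tau t$, where $A_d$ depends only on $d$. Subtracting,
\[
D(t)-\Sigma\ge\int_{1<\|z\|<1+\varepsilon}(1-\|z-y\|^2)_+\,dz-A_d\tau t .
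\]
Restrict the integral to those $z$ with $\|z\|<1+\varepsilon/8$ whose direction $\hat z=z/\|z\|$ satisfies $\ip{\hat z}{y}\ge7t/8$. For such $z$ we have $\|\hat z-y\|^2\le1-3t/4$, and so $\|z-y\|\le1-3t/8+t/4=1-t/8$. The integrand is thus at least $t/8$, and the integral is at least $a_d\varepsilon t$ for some $a_d>0$ depending only on $d$. It remains to choose $\kappa\le a_d/(A_d+1)$ for each of the finitely many $d<d_0$.
\end{proof}

We can now prove Theorem \ref{thm:main} in a form that requires no symmetry.

\begin{theorem}\label{thm:cx}
\textbf{(General form of Theorem \ref{thm:main}.)} There is an absolute constant $C_0\ge3$ with the following property. Let each $\mu_a$ be nondegenerate with $\mu_a\cx U$, and let $\rho$ be $\delta$-admissible. If $R\ge2+C_0\rho$, then ball recovery occurs with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Take $C_0=600/\kappa$ and $\varepsilon=200\rho/\kappa$, so that $R\ge2+3\varepsilon$. If $\varepsilon\le1$, apply Lemma \ref{lem:ball} and Proposition \ref{prop:transfer}. If $\varepsilon>1$, apply Remark \ref{rem:five}.
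\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $1-v^2\le1-v^d$, Lemma \ref{lem:cx} gives $\mu_a\cx U$. Take $\delta=1/N$, $\rho=\sqrt{L/n}$ and $C=\sqrt3\,C_0$. As $L\le3\log N$, we have $R\ge2+C_0\rho$. If $\rho\le1$, then $\rho$ is $\delta$-admissible by \eqref{eq:tail}, and Theorem \ref{thm:cx} applies. If $\rho>1$, then $R\ge5$, and Remark \ref{rem:five} applies.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also holds for ellipsoidal clusters, obtained by applying to each $\mu_a$ its own invertible linear map $A$ of operator norm at most one. Such a map is a convex combination of orthogonal maps, so $AX\cx AU\cx U$, and $\|AX\|\le\|X\|$ preserves admissibility.
\end{remark}

\section{Recovery guarantees without the tail condition}

In the plane, Lemmas \ref{lem:cx} and \ref{lem:ball} handle all spherically symmetric distributions when $R>3$. Taking the circle as the reference gives a nearly exact answer.

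\begin{lemma}\label{lem:circle}
There is an absolute constant $\tau>0$ such that, for $d=2$ and $R=2.742$, the centers have margin $\tau$ with respect to $\Theta$.
\end{lemma}

\begin{proof}
Take $r=\sqrt2$ and write $F=F_r$. Then $F(t)=\E(1-t^2+2t\cos\varphi)_+$ with $\varphi$ a uniform angle, and $F(0)=1$. Let $c_a=0$ and $\|y\|=t$. For $0.3\le t\le1$ put $\theta=(6t-1)/5$. We will prove that
\begin{equation}\label{eq:two}
1-F(t)\ge(1-2/\pi)\,\theta,\qquad\sum_{b\ne a}F(\|y-c_b\|)\le\gamma\,\theta,
\end{equation}
with an absolute constant $\gamma<1-2/\pi$.

This suffices. Take $s=\sqrt2+\tau$ with $\tau\le0.02$, so that \eqref{eq:radii} holds. For $\tau\le t\le0.3$, the sum in \eqref{eq:margin} vanishes and $F(t)=1-t^2\le1-\tau t$. For $t\ge0.3$, \eqref{eq:two} leaves a slack of at least $0.16(1-2/\pi-\gamma)$. Replacing $F$ by $F_s$ adds at most $3\tau$ for each of the at most $16$ centers within distance $3$ of $y$, and nothing for the others. So \eqref{eq:margin} holds once $\tau$ is small.

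\emph{Step 1: the first inequality in \eqref{eq:two}.} For $t\le\sqrt2-1$ we have $1-F(t)=t^2\ge(6t-1)/9=5\theta/9$, which is enough. For larger $t$, put $\xi=(1/t-t)/2\in[0,1]$. Then
\[
\frac{1-F(t)}{t}=\E\min\{1/t,\ t-2\cos\varphi\}=\sqrt{1+\xi^2}-\E|\xi+\cos\varphi| .
\]
The derivative of $\E|\xi+\cos\varphi|$ is $\frac2\pi\arcsin\xi$, so this expectation is a power series in $\xi^2$ with nonnegative coefficients. The right side is therefore concave in $\xi^2$. Its endpoint values are $1-2/\pi$ and $\sqrt2-1$, so it is at least $1-2/\pi$. Finally, $t\ge\theta$.

\emph{Step 2: reduction to a function of one variable.} Let $f(\sigma)=F(\sqrt\sigma)$ and $\sigma_0=(1+\sqrt2)^2$. Then $f=0$ on $[\sigma_0,\infty)$. For $1\le\sigma<\sigma_0$, put $P=\sqrt{8-(\sigma-3)^2}$ and $\alpha=\arccos\frac{\sigma-1}{2\sqrt\sigma}$. Direct calculation gives
\begin{equation}\label{eq:f}
\pi f=P-(\sigma-1)\alpha,\qquad\pi f'=\frac{P}{2\sigma}-\alpha,\qquad\pi f''=\frac{(\sigma-1)^2}{2\sigma^2P}.
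\end{equation}
So $f$ is convex and nonincreasing on $[1,\infty)$, and $f''$ increases on $[3,\sigma_0)$. Define
\[
g(v)=f(R^2+1-2Rv),\qquad v_0=\frac{R^2+1-\sigma_0}{2R}=0.4905\ldots,\qquad v_*=\frac{\sqrt3}{2},\qquad\gamma=2g(v_*).
\]
On $[v_0,1]$ the function $g$ is convex and nondecreasing, with $g(v_0)=0$. Formula \eqref{eq:f} gives the following rounded values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$v$&$\sigma$&$P$&$\alpha$&$\pi g(v)$\\\hline
$1$&$3.034564$&$2.82822$&$0.94718$&$0.9011$\\
$v_*$&$3.7692807$&$2.7218022$&$0.7767519$&$0.570758$\\
$2/3$&$4.862564$&$2.12858$&$0.50367$&$0.1831$\\\hline
\end{tabular}
\end{center}
Since $\pi/2-1=0.570796\ldots$, we have $\gamma<1-2/\pi$. The same values give
\begin{equation}\label{eq:num}
g(1)+g(2/3)<\gamma,\qquad g'(v_*)>0.72,\qquad g''\le g''(2/3)<1.5\ \text{ on }[2/3,1].
\end{equation}

Call $b\ne a$ \emph{active} if $\|y-c_b\|^2<\sigma_0$. Only active centers contribute to \eqref{eq:two}. For active $b$, define $v_b$ by
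\[
\|y-c_b\|^2=R^2+t^2-2tRv_b .
\]
Since $\|c_b\|\ge R$, the cosine of the angle between $c_b$ and $y$ is at least $v_b$. In particular $v_b\le1$. With $J_b=2R(v_b-v_0)<2.8$, we have
\[
0<\sigma_0-\|y-c_b\|^2=tJ_b-(1-t)(R^2-\sigma_0-t)\le\theta J_b,
\]
because $R^2-\sigma_0-t\ge0.69>J_b/5$. Hence $v_b>v_0$, and convexity gives
\[
F(\|y-c_b\|)\le f(\sigma_0-\theta J_b)\le\theta f(\sigma_0-J_b)=\theta g(v_b).
\]
It remains to prove that $\sum g(v_b)\le\gamma$, the sum being over active $b$.

\emph{Step 3: geometry of the active centers.} As $v_0>\cos61^\circ$, the active centers lie in a sector at the origin of opening less than $122^\circ$. Their norms lie in $[R,H]$, where $H=2+\sqrt2$. If two of them subtend the angle $\psi$, then $R^2\le(H-R)^2+4H^2\sin^2(\psi/2)$. This gives $\sin^2(\psi/2)>0.15$, so $\psi>45^\circ$. Thus at most three centers are active.

Let $c$ and $c'$ be distinct active centers. We claim that the squared distance from $c$ to the line through $0$ and $c'$ is at least $R^2-H^2/4$. If their angle is obtuse, the squared distance is at least $R^2\sin^2122^\circ$, which is larger. Otherwise the projection of $c$ on the line is within $H/2$ of $0$ or of $c'$, and the claim follows from Pythagoras' theorem. When three centers are active, the outer two lie on opposite sides of the line through $0$ and the middle one. Their squared distance is therefore at least $4R^2-H^2>2.4R^2$.

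Now let $p_b\ge0$ be weights on the active centers with sum one. Suppose that
\[
\sum_{b<b'}p_bp_{b'}\|c_b-c_{b'}\|^2\ge\Gamma R^2,\qquad\text{where }0\le\Gamma\le1/2 .
\]
With $Q=\sum p_b\|c_b\|^2\ge R^2$, this says $\|\sum p_bc_b\|^2\le Q-\Gamma R^2$. Hence
\[
R^2-2tR\sum p_bv_b=Q-2\Big\langle y,\sum p_bc_b\Big\rangle\ge Q-2t\sqrt{Q-\Gamma R^2}.
\]
The last expression increases in $Q\ge R^2$, since $\sqrt{Q-\Gamma R^2}>1\ge t$. So
\begin{equation}\label{eq:gram}
\sum p_bv_b\le\sqrt{1-\Gamma}.
\end{equation}

\emph{Step 4: the cases.} With at most one active center, the sum is at most $g(1)<\gamma$.

With three, take equal weights and $\Gamma=4.4/9$ in \eqref{eq:gram}. This gives $\sum v_b\le\sqrt{4.6}<1+2/3+v_0$. As each $v_b\in[v_0,1]$, the triple is weakly majorized by $(1,2/3,v_0)$. Since $g$ is convex and nondecreasing, $\sum g(v_b)\le g(1)+g(2/3)<\gamma$.

With two, call the values $v\ge v'$. If $v'\le2/3$, then \eqref{eq:num} again suffices. Otherwise take weights proportional to $(2v-v',\,2v'-v)$, and let $\Gamma$ be their product after normalization. Then \eqref{eq:gram} becomes $v^2-vv'+v'^2\le3/4$. Write $v=v_*-\omega+\beta$ and $v'=v_*-\omega-\beta$. The inequality reads $(v_*-\omega)^2+3\beta^2\le v_*^2$. Together with $v'>2/3$, it gives $0\le\omega\le0.2$ and $\beta^2\le\omega/\sqrt3$. By Taylor's theorem and \eqref{eq:num},
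\[
g(v)+g(v')\le\gamma-1.44\,\omega+1.5(\omega^2+\beta^2)\le\gamma-1.44\,\omega+1.2\,\omega\le\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)--(c)]
Take $\delta=1/N$. The origin lies in the support of each $\mu_a$, so any fixed $\rho>0$ is $\delta$-admissible for large $n$. Case (a) follows from Lemma \ref{lem:cx} and Theorem \ref{thm:cx}. For (b), divide all coordinates by $1+1/d$. This does not change the optimal solutions. The rescaled distributions are dominated by $U$ in the convex order, and the rescaled separation exceeds $2$, so Theorem \ref{thm:cx} applies again. For $d\ge3$, case (c) follows from (b), since $8/3<2.742$. For $d=2$ it follows from Lemmas \ref{lem:cx} and \ref{lem:circle} and Proposition \ref{prop:transfer}.
\end{proof}

\section{Examples of failed recovery}

The first example completes the proof of Theorem \ref{thm:general}.

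\begin{proposition}\label{prop:hex}
Let $d=2$ and $R=2.7419$. There are finitely many centers, and one spherically symmetric distribution with positive density on $B$, for which the probability of ball recovery tends to $0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\ee_\varphi$ be the unit vector at an angle of $\varphi$ degrees. Consider the hexagonal lattice generated by $R\ee_0$ and $R\ee_{60}$. Around each lattice point $c$, mark the six \emph{sites} $c+\ee_{30},c+\ee_{90},\dots,c+\ee_{330}$. Assign a point of $B$ with polar angle in $[0^\circ,30^\circ]$, with weight $1/6$ each, to the sites
\[
\ee_{30},\quad\ee_{330},\quad\ee_{90},\quad R\ee_0+\ee_{210},\quad R\ee_0+\ee_{150},\quad R\ee_{60}+\ee_{270}.
\]
Extend this rule to the other sectors and the other discs by the symmetries of the lattice.

The first three sites have squared norm $1$, and the last three have squared norm $R^2-\sqrt3R+1$. Their sum is $R(5/2,\sqrt3/2)$. The mean of $\ee_\varphi$ over $0\le\varphi\le30$ is $\frac6\pi(1/2,\,1-\sqrt3/2)$. So a uniform point of the unit circle has expected cost
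\[
1+\frac R2\left(R+\frac2R-\sqrt3-\frac{2(1+\sqrt3)}{\pi}\right).
\]
Here $R+2/R=3.471321\ldots$, while $\sqrt3+2(1+\sqrt3)/\pi=3.471328\ldots$. The expected cost is therefore $1-\eta$ for some $\eta>0$.

Take as centers an $\ell\times\ell$ rhombus of lattice points. Take a spherically symmetric distribution with positive density on $B$ and $\E\|X\|\ge1-\zeta$. Replace each site by the nearest sample point, which converges to it almost surely. For large $n$ these $6k$ points are distinct, and we give each of them $z_{jj}=1/6$. Assign these points, and all points in the at most $4\ell$ boundary discs, equally to the six sites of their own disc. Assign all other points by the rule above. This is feasible for \textsc{LinKMed}. Its cost divided by $N$ converges almost surely to at most $1-\eta+O(\zeta+1/\ell)$.

The cost per point of any integral solution with clusters $S_1,\dots,S_k$ is at least the average empirical variance of the clusters. This converges to $\E\|X\|^2\ge1-2\zeta$. For small $\zeta$ and large $\ell$, the fractional solution is eventually cheaper.
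\end{proof}

The second example shows that the term $\sqrt{(\log N)/n}$ is needed even by the integer program.

\begin{proposition}\label{prop:window}
Let $d=2$, let each $\mu_a$ be uniform on $B$, and let $c_a=a(2+\varepsilon)\ee$, where $2/\sqrt n\le\varepsilon\le1/60$. The probability that $S_1,\dots,S_k$ are the clusters of an optimal solution of \textsc{KMed} is at most $\big(1-e^{-360n\varepsilon^2}\big)^{\lfloor k/2\rfloor}$.
\end{proposition}

\begin{proof}
Put $h=6\varepsilon\le0.1$, so that $nh^2\ge144$. Call ball $a$ \emph{tilted} if the following hold for the $X_i$ with $i\in S_a$:
\begin{enumerate}
\item exactly one lies in $B(0,2h)$, and that one lies in $B(h\ee,h/2)$;
\item $\|\bar X_a\|<h/4$;
\item at least one satisfies $\ip{X_i}{\ee}\le-1+\varepsilon/2$.
\end{enumerate}
Statement 1 has probability $\frac{nh^2}{4}(1-4h^2)^{n-1}\ge36e^{-5nh^2}$. Given statement 1, the other $n-1$ points are independent and uniform on an annulus. Statement 2 then fails with probability at most $16/(nh^2)\le1/9$, by Markov's inequality for $\|\bar X_a\|^2$. The cap in statement 3 has probability at least $(\varepsilon/2)^{3/2}/\pi\ge0.8\varepsilon^2$, so it is missed with probability at most $e^{-3}$. Each ball is thus tilted with probability at least $e^{-5nh^2}=e^{-180n\varepsilon^2}$. In a tilted ball, \eqref{eq:mean} shows that the point of statement 1 is the unique medoid.

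Suppose balls $a$ and $a+1$ are both tilted. Write $m=m_a$, $m'=m_{a+1}$ and $R=2+\varepsilon$. Let $x=-\ee+v$ be the offset given by statement 3 in ball $a+1$. Then $\|v\|^2\le2\ip v\ee\le\varepsilon$, and
\begin{align*}
\|R\ee+x-m\|^2-\|x-m'\|^2
&=R\varepsilon+2R\ip v\ee-2(R-1)\ip m\ee-2\ip{m'}\ee\\
&\qquad-2\ip v{m-m'}+\|m\|^2-\|m'\|^2\\
&\le h-2h+2h\sqrt\varepsilon+\tfrac94h^2<0 .
\end{align*}
A point of ball $a+1$ is then strictly closer to the medoid of ball $a$ than to its own, so the partition is not optimal. There are $\lfloor k/2\rfloor$ disjoint pairs of adjacent balls, and they are independent.
\end{proof}

The uniform distribution on the disc satisfies \eqref{eq:tail}. Take $\varepsilon=\frac1{27}\sqrt{(\log N)/n}$, with $N$ large and $\log N\le n/5$. Proposition \ref{prop:window} then gives a failure probability of at least $N^{-1/2}$, which exceeds the $1/N$ of Theorem \ref{thm:main}. For $k=n^2$ the failure probability tends to $1$.

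\section{Concluding remarks}

For the distributions considered in \cite{NW}, the $k$-medoids LP needs no more separation than the integer program, up to the constant in a vanishing term. Some restriction on the distributions is necessary for this, since in the plane the worst spherically symmetric ones require a separation of about $2.742$. We leave three questions open.
\begin{itemize}
\item What is the exact worst-case separation for spherically symmetric distributions in low dimensions? For $d=2$ we have only located it in an interval of length $10^{-4}$, and for $d=3$ we have only shown that it is at most $8/3$.
\item What is the best constant $C$ in Theorem \ref{thm:main}? A small explicit value would bring the guarantee closer to the sample sizes used in the simulations of \cite{NW}.
\item Which other dissimilarities allow a certificate to be carried from one distribution to another?
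\end{itemize}

\section*{Appendix: unsquared distances}

For unsquared distances, the triangle inequality takes the place of Jensen's inequality.

\begin{proposition}
Let $w_{ij}=\|x_i-x_j\|$, and fix centers with $R>2$. Let each $\mu_a$ be spherically symmetric, have a density, and satisfy $\mu_a\{\|x\|\ge v\}\le1-v^d$ for $0\le v\le1$. Then the probability of ball recovery tends to $1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Choose $0<\varepsilon\le1$ with $R\ge2+\varepsilon$, and let $\Phi_r(t)=\E(r-\|U-t\ee\|)_+$. We claim that for some $r=1+\eta$ with $0<\eta\le\varepsilon/2$,
\begin{equation}\label{eq:lin}
\sum_b\Phi_r(\|y-c_b\|)<\Phi_r(0)\qquad\text{whenever }0<t=\|y-c_a\|\le1 .
\end{equation}
For $r=1$ the inequality holds because the balls are disjoint and $B(y,1)$ meets the empty shell around ball $a$ in positive volume. By compactness it persists on $\varepsilon/2\le t\le1$ for small $\eta$. For $0<t\le\varepsilon/2$, only the term $b=a$ is nonzero. That term is $\int_0^r\Prob(\|U-t\ee\|<v)\,dv$. Its integrand is at most $\min\{v,1\}^d=\Prob(\|U\|<v)$, with strict inequality for $v$ near $1$. This proves \eqref{eq:lin}.

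For $n\ge3$ samples from a density, the medoid is almost surely unique \cite[Lemma 1]{DM}. For $X\sim\mu_a$, the function $y\mapsto\E\|X-y\|$ is even and strictly convex, and its minimizer $0$ lies in the support of $\mu_a$. By the uniform law of large numbers, the medoids converge almost surely to the centers.

The tail bound lets us couple each $X_i$ with a copy $U_i$ of $U$ that has the same direction and satisfies $\|U_i\|\ge\|X_i\|$, independently over $i$. For $i\in S_b$ set
\[
\lambda_i=r-\|U_i\|+\frac1n\sum_{l\in S_b}\|U_l\|-\E\|U\| .
\]
These sum to $u=n\Phi_r(0)$ over each $S_b$. Almost surely they are all positive for large $n$, and uniformly in $i$ and $j$,
\[
T_{ij}=r-\|U_i\|+\|X_i\|-\|x_i-x_j\|+o(1)\le r-\|c_b+U_i-x_j\|+o(1).
\]
The inequality uses $\|U_i\|-\|X_i\|=\|U_i-X_i\|$.

Let $j\in S_a$ and $t=\|X_j\|$. Suppose first that $t\le\eta/2$, as is eventually the case for the medoids. Then $T_{ij}\ge\eta/2-o(1)$ for $i\in S_a$, and $T_{ij}\le-\eta/2+o(1)$ for $i\notin S_a$. For large $n$ the conditions of Proposition \ref{prop:cert} concerning $j$ then hold, by uniqueness of the medoid. For $t\ge\eta/2$, the uniform law of large numbers gives
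\[
\frac1n\sum_i(T_{ij})_+\le\sum_b\Phi_r(\|x_j-c_b\|)+o(1).
\]
By \eqref{eq:lin} and compactness, the right side is less than $u/n$ for all such $j$ once $n$ is large. Proposition \ref{prop:cert} completes the proof.
\end{proof}

\end{document}
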